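\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\head}[1]{\bigskip\noindent\underline{#1}\par\nopagebreak\bigskip}

\begin{document}

\title{The randomized Dvoretzky theorem for\\ unitarily invariant norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, the largest dimension in which a Gaussian random linear map embeds Euclidean space with distortion $1+\varepsilon$ into the real or complex $N\times n$ matrices, for every unitarily invariant norm, all $n\leq N$ and all $0<\varepsilon\leq1$. The answer is the minimum of an explicit convex function over those perturbations of the mean singular values that raise the norm by the factor $1+\varepsilon$. For square matrices we evaluate it for all Schatten norms, uniformly in $p$. The operator norm is the worst case, with dimension of order $1+n\varepsilon^{3/2}/\ln(e/\varepsilon)$.
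\end{abstract}

\section{Introduction}

\head{The question}

Let $\Vert\cdot\Vert$ be a unitarily invariant norm on the real or complex $N\times n$ matrices, $n\leq N$. Such a norm is a symmetric norm of the vector $s(A)$ of singular values, and we use the same symbol for both. Let $X,X_1,X_2,\ldots$ be independent $N\times n$ matrices with i.i.d.\ centred (real or complex) Gaussian entries of variance $1/n$, and put $X_\theta=\sum_{j=1}^k\theta_jX_j$. For $0<\varepsilon\leq1$, let $d(\varepsilon)$ be the largest $k$ for which
\begin{equation}
\max_{|\theta|=1}\Vert X_\theta\Vert\leq(1+\varepsilon)\min_{|\theta|=1}\Vert X_\theta\Vert\label{event}
\end{equation}
has probability at least $1/2$. This is the critical dimension in the Gaussian form of the randomized Dvoretzky theorem. Its order for fixed $\varepsilon$ is classical. We ask for its order as a function of $\varepsilon$, $n$, $N$ and the norm together.

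\head{Examples}

Take $N=n$ and the Schatten norm $(\sum s_i^p)^{1/p}$, $2<p\leq\infty$. The general theory gives $d(\varepsilon)\geq c\varepsilon^2n^{1+2/p}$. We show that the true order is
\begin{align*}
&1+\min\left\{\varepsilon^2n^2,\ \varepsilon^{2/p}n^{1+2/p}\right\}&&\text{for fixed $p<\infty$ (constants depending on $p$)},\\
&1+\frac{n\varepsilon^{3/2}}{\ln(e/\varepsilon)}&&\text{for }n^{2/3}\leq p\leq\infty.
\end{align*}
Corollary \ref{schatten} covers every $p$ with universal constants. Corollary \ref{extremes} shows that no unitarily invariant norm does worse than the operator norm.

\head{What is proved}

Let $\W$ be the cone of non-negative non-increasing vectors in $\R^n$, and let $\xi=\E s(X)\in\W$. Define
\begin{equation}
\En(h)=\sup_{0<\tau\leq1}\ \frac{n}{\ln(e/\tau)}\sum_{i=1}^nh_i^2\left(1+\frac1{\tau+(i/n)^{1/3}+\sqrt{|h_i|}}\right)\label{energy}
\end{equation}
and
\begin{equation}
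\kappa(\varepsilon)=\min\left\{\En(h):h\in\W,\ \Vert\xi+h\Vert\geq(1+\varepsilon)\Vert\xi\Vert\right\}.\label{kappa}
\end{equation}
Theorem \ref{main} states that, for every unitarily invariant norm and every $0<\varepsilon\leq1$,
\[
c\left(1+\kappa(\varepsilon)\right)\leq d(\varepsilon)\leq C\left(1+\kappa(\varepsilon)\right),
\]
with universal constants. The function $\En$ depends neither on the norm nor on $N$. All the examples below are computed from rough estimates of $\xi$.

Informally, (\ref{energy}) can be read as follows. The $i$th summand, with $\tau=0$ and the factor $n$, is the entropy needed to move the $i$th singular value by $h_i$. Such a displacement is erased by noise of variance $(i/n)^{1/3}+\sqrt{h_i}$. The displacements that survive noise of variance $\tau$ have to be paid for from the metric entropy of the sphere at the corresponding scale, which is of order $k\ln(e/\tau)$.

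\head{Motivation and relation to earlier work}

Milman's theorem \cite{Mil}, with the dependence on $\varepsilon$ found by Gordon \cite{Gord} and Schechtman \cite{Sch}, gives the dimension $c\varepsilon^2(M/b)^2$ for a norm with Gaussian mean $M$ and Lipschitz constant $b$. For fixed $\varepsilon$ a converse is due to Milman and Schechtman \cite{MS}, and the Schatten classes were treated by Figiel, Lindenstrauss and Milman \cite{FLM}. For small $\varepsilon$ the parameters $M$ and $b$ no longer determine the answer. It is known for $\ell_\infty^n$ by work of Schechtman \cite{Sch2} and Tikhomirov \cite{Tik}, while $\ell_p^n$ was studied by Paouris, Valettas and Zinn \cite{PVZ} and by Lytova and Tikhomirov \cite{LT}.

Fresen \cite{Fr,FrL} obtained lower bounds for the Lorentz norms $(\sum i^{-r}x_{[i]}^p)^{1/p}$. These are built from order statistics, so the theory of independent sums does not apply. He instead finds a convex set of large measure on which a power of the norm has a small gradient. That work prompted the present paper. We replace order statistics by singular values, which repel each other and fluctuate much less, and we look for matching bounds for all norms at once. The line $p=2-2r$ singled out in \cite{Fr} is critical for matrices too, and a second critical line appears at $r=2/3$ (Corollary \ref{lorentz}).

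The closest result for matrices that we know of is due to Aubrun, Szarek and Werner \cite{ASW}. They improved the general estimate for the Schatten $4$-norm of certain rectangular matrices, in order to derive Hastings' counterexample to additivity. For the operator norm, our lower bound on $d(\varepsilon)$ also follows from a net argument and the tail estimates of Ledoux and Rider \cite{LR}; the point there is that the logarithm cannot be removed. In that case $\max_\theta\Vert X_\theta\Vert$ is the injective norm of a Gaussian tensor, which has been studied by spin glass methods, see for instance \cite{DM}.

As in \cite{Fr,FrL}, our subject is the distortion of the Gaussian map. Remark \ref{haar} treats comparison with the Hilbert--Schmidt norm on a Haar distributed subspace. Our upper bounds on $d(\varepsilon)$ say nothing about specially chosen subspaces. For that problem see Klartag and Moshe \cite{KM}.

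\head{More on the proof}

Both bounds come from the joint density of the singular values. Its log-concavity, combined with a nonlinear Hardy inequality, gives a concentration inequality with the correct cost (Lemma \ref{conc}). We use the Pr\'ekopa--Leindler inequality as Maurey did \cite{Mau}. Extra convexity of the logarithmic interaction near the edge was exploited by Bourgade, Erd\H{o}s and Yau \cite{BEY}.

For the converse we move the singular values by an explicit map, one scale at a time, and bound the cost by a change of variables in the manner of Johansson \cite{Joh} (Lemma \ref{move}). A second moment computation shows that the random sphere $\{X_\theta\}$ reaches the displaced matrices with probability at least $ce^{-C\delta^2k}$, if $\En(h)\leq\delta k$ (Lemma \ref{second}). Ehrhard's inequality, used as in Paouris and Valettas \cite{PV}, then raises this probability close to $1$. That step loses a term of order $\delta$, while the displacement gains one of order at least $\delta^{2/3}$.

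\section{Notation and standard facts}

The letters $C,c$ stand for positive universal constants whose values may change, and $x\asymp y$ means $cy\leq x\leq Cy$. The Euclidean and Hilbert--Schmidt norms are both written $|\cdot|$. We put $\beta=1$ in the real case and $\beta=2$ in the complex case, where $\theta$ is complex as well. For $i\geq1$ and $0\leq\tau\leq1$ set
\[
\alpha_i=\left(\frac in\right)^{1/3},\qquad q_{i,\tau}(x)=nx^2\left(1+\frac1{\tau+\alpha_i+\sqrt{|x|}}\right),\qquad Q_\tau(h)=\sum_{i=1}^nq_{i,\tau}(h_i),
\]
so that $\En=\sup_\tau Q_\tau/\ln(e/\tau)$ and $\En(h)\geq n|h|^2$. Differentiation shows that $q_{i,\tau}$ is convex. For $\lambda\geq1$ and $i\leq m$,
\begin{equation}
\lambda^{3/2}q_{i,\tau}(x)\leq q_{i,\tau}(\lambda x)\leq\lambda^2q_{i,\tau}(x),\qquad q_{m,\tau}\leq q_{i,\tau}\leq(m/i)^{1/3}q_{m,\tau}.\label{scale}
\end{equation}
The first pair of inequalities passes to $Q_\tau$ and $\En$. For $z\in\R^n$ define $\M z\in\W$ by
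\[
(\M z)_i=\max_{i\leq m\leq n}\frac1m\Big|\sum_{j\leq m}z_j\Big|.
\]
The partial sums of $\M z$ dominate the absolute values of those of $z$. Summation by parts therefore gives
\begin{equation}
|\langle w,z\rangle|\leq\langle w,\M z\rangle\qquad(w\in\W).\label{abel}
\end{equation}

We use four known facts.

\medskip

\noindent\textbf{(F1)} (See \cite{Bh}.) One has $|s(A)-s(B)|\leq|A-B|$. Each $x\in\W$ has a norming vector $w\in\W$, meaning that $\langle w,x\rangle=\Vert x\Vert$ and $\langle w,y\rangle\leq\Vert y\Vert$ for all $y$.

\medskip

\noindent\textbf{(F2)} (See \cite{DE}.) The law $\nu$ of $s(X)$ has density proportional to $e^{-\Ham}$ on the convex set $\Omega=\{s_1>\dots>s_n>0\}$, where
\[
\Ham(s)=\frac{\beta n}2|s|^2-\beta\sum_{i<j}\big[\ln(s_i-s_j)+\ln(s_i+s_j)\big]-\big(\beta(N-n+1)-1\big)\sum_i\ln s_i.
\]
Every term of $\Ham$ is convex. The numbers $\pm s_i(X)$ are distributed as the eigenvalues of the symmetric tridiagonal $2n\times2n$ matrix $J$ with zero diagonal and independent off-diagonal entries
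\[
z_{2j-1}=\frac{\chi_{\beta(N-j+1)}}{\sqrt{\beta n}}\quad(1\leq j\leq n),\qquad z_{2j}=\frac{\chi_{\beta(n-j)}}{\sqrt{\beta n}}\quad(1\leq j<n).
\]
By invariance, $X$ is distributed as $U\,\mathrm{diag}(s)V^*$, where $s\sim\nu$ and the uniformly distributed frames $U,V$ are independent.

\medskip

\noindent\textbf{(F3)} Let $f(A)$ depend only on $s(A)$ and have Lipschitz constant $\lambda\sqrt n$. Let $|\theta_0|=1$, $\tau>0$ and $u\geq k$. With probability at least $1-2e^{-10u}$,
\[
\sup\left\{|f(X_\theta)-f(X_{\theta_0})|:|\theta|=1,\ |\theta-\theta_0|\leq\tau\right\}\leq C\lambda\tau\sqrt u.
\]
Indeed, by Schechtman's lemma \cite{Sch} the increment $f(X_\theta)-f(X_{\theta'})$ is subgaussian with constant $C\lambda|\theta-\theta'|$, and Dudley's tail bound \cite[Theorem 8.1.6]{Ver} applies. In the complex case, first multiply $\theta'$ by a unimodular scalar to make $\langle\theta,\theta'\rangle\geq0$. This leaves $f(X_{\theta'})$ unchanged and does not increase $|\theta-\theta'|$.

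\medskip

\noindent\textbf{(F4)} A norm of a standard Gaussian vector is distributed as $f(\zeta)$, where $\zeta\sim N(0,1)$ and $f:\R\to\R$ is increasing and convex. This is Ehrhard's inequality \cite{Ehr} applied to the balls of the norm.

\section{Lemmas}

The first lemma locates the singular values roughly. The method of proof is that of \cite{RRV,LR}.

\begin{lemma}\label{edge}
There are universal constants $c_0,C_0>0$ and a number $\sigma\asymp\sqrt{N/n}$ such that
\[
\G=\Big\{s\in\Omega:\ c_0\alpha_i^2\leq\sigma-s_i\leq C_0\alpha_i^2\ \text{ for all }i,\quad\sum_is_i\geq c_0n\sigma\Big\}
\]
satisfies $\nu(\G)\geq0.9$.
\end{lemma}

\begin{proof}
Put $\sigma_0=1+\sqrt{N/n}$, $z_0=z_{2n}=0$ and $V_r=z_{r-1}+z_r$. Then
\begin{equation}
\langle Jx,x\rangle=2\sum_rz_rx_rx_{r+1}=\sum_rV_rx_r^2-\sum_rz_r(x_r-x_{r+1})^2.\label{form}
\end{equation}
The variables $z_r-\E z_r$ are independent and subgaussian with constant $C/\sqrt n$. Since $\sqrt{d-1}\leq\E\chi_d\leq\sqrt d$,
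\[
\E V_r\leq\sigma_0-\frac r{6n}\quad(r\geq1),\qquad\E V_r\geq\sigma_0-\frac{Cr}n\quad(r\geq2).
\]
With probability at least $0.99$, all $|z_{2j-1}-\sigma_0|$ and $z_{2j}$ are at most $C$, and then
\begin{equation}
|s_i-\sigma_0|\leq C\quad\text{for all }i.\label{crude}
\end{equation}

\emph{Lower bounds.} Let $m\leq n/8$ and $L=\lfloor1/\alpha_m\rfloor\geq2$. Cut $\{1,\ldots,2mL\}$ into $m$ intervals, each made of $L$ pairs $\{2j-1,2j\}$. On each interval take the unit vector whose value on the $l$th pair is proportional to $\sin(\pi(l-1)/L)$. These $m$ vectors have non-adjacent supports, so $s_m$ is at least the smallest of the $m$ values of $\langle Jx,x\rangle$.

For such a vector, $x_r\neq x_{r+1}$ only when $r$ is even, and then $\E z_r\leq1$. Hence
\[
\E\langle Jx,x\rangle\geq\sigma_0-CmL/n-CL^{-2}\geq\sigma_0-C\alpha_m^2.
\]
The fluctuation is subgaussian with constant $C(nL)^{-1/2}\leq C\alpha_m^2/\sqrt m$. So, for large $A$,
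\[
\Prob\left\{s_m<\sigma_0-A\alpha_m^2\right\}\leq me^{-cA^2m}.
\]
Sum over $m$, and use (\ref{crude}) for $m>n/8$. With probability at least $0.98$ we get $s_m\geq\sigma_0-C\alpha_m^2$ for all $m$.

\emph{Upper bounds.} We claim that, with probability at least $0.97$,
\begin{equation}
s_i\leq\sigma_0+Cn^{-2/3}-c\alpha_i^2\quad\text{for all }i.\label{upperedge}
\end{equation}
By (\ref{crude}) we may take $n$ large. With probability at least $0.99$, all $|z_r-\E z_r|$ are then at most $0.01$. On this event $z_r\geq1/4$ for $1\leq r\leq3n/2$, and $V_r\leq\sigma_0-1/10$ for $r>n$.

Fix $m\leq n$, and put $L=\lceil1/\alpha_m\rceil$ and $\mu=n/L^3\in[m/8,m]$. Cover $\{1,\ldots,n\}$ by consecutive intervals $I_0,I_1,\ldots$ of length $L$. Discarding from (\ref{form}) all differences not internal to one of these intervals increases the form. Let $S_l$ be $L$ times the maximum of $|\sum_{r\in I}(V_r-\E V_r)|$ over subintervals $I\subseteq I_l$. Doob's inequality gives $\Prob\{S_l>t\}\leq2e^{-c\mu t^2}$.

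Let $x$ be a unit vector on $I_l$, and let $D$ be the sum of its squared internal differences. Summation by parts, starting from the point where $x_r^2$ is least, gives
\[
\sum_{r\in I_l}(V_r-\E V_r)x_r^2\leq\frac{S_l}L\left(\frac1L+2\sqrt D\right)\leq\frac{S_l+8S_l^2}{L^2}+\frac D8.
\]
So the part of the form belonging to $I_l$ is at most
\begin{equation}
\sigma_0+L^{-2}\left(S_l+8S_l^2-\frac l{6\mu}-\frac{L^2D}8\right).\label{block}
\end{equation}
Outside an event of probability $Ce^{-cm}$ we have $S_l+8S_l^2\leq1/16+l/(12\mu)$ for every $l$. Then (\ref{block}) is at most $\sigma_0-L^{-2}/16$ if $l\geq3\mu/2$. The same holds for any $l$ if $x$ has mean zero, because in that case $L^2D\geq1$. We have imposed fewer than $3m$ linear conditions, so $s_i\leq\sigma_0-c\alpha_m^2$ for $i\geq3m$. Take a union bound over all $m$ above a large constant.

For $m=1$, with probability at least $0.99$ we have $S_l+8S_l^2\leq C+l/(6\mu)$ for every $l$. Then (\ref{block}) gives $s_1\leq\sigma_0+Cn^{-2/3}$. This proves (\ref{upperedge}).

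Let $\sigma=\sigma_0+Cn^{-2/3}$ with $C$ as in (\ref{upperedge}). With probability at least $0.99$ we have $|X|^2\geq cN$. Together with $s_1\leq\sigma$, this gives $\sum s_i\geq|X|^2/\sigma\geq cn\sigma$.
\end{proof}

Convexity turns this rough information into a concentration inequality.

\begin{lemma}\label{conc}
If $A\subseteq\Omega$ is a Borel set with $\nu(A)\geq1/2$, then for all $u>0$,
\[
\nu\Big\{y:\inf_{x\in A}Q_0(y-x)>Cu\Big\}\leq4e^{-u}.
\]
\end{lemma}

\begin{proof}
Let $D(x,y)=\Ham(x)+\Ham(y)-2\Ham(\frac{x+y}2)$. By the Pr\'ekopa--Leindler inequality, $\nu(A')\nu(B)\leq e^{-u}$ whenever $D\geq u$ on $A'\times B$. We apply this with $A'=A\cap\G$, so it suffices to show that $Q_0(h)\leq CD(x,y)$ for $x\in\G$, $y\in\Omega$ and $h=y-x$.

For $i<j$ put $a=x_i-x_j$ and $b=y_i-y_j$. The term $-\ln(s_i-s_j)$ contributes
\[
\ln\frac{(a+b)^2}{4ab}\geq\frac{(a-b)^2}{(a+b)^2}.
\]
Here $|a-b|=|h_i-h_j|$ and $a+b\leq2C_0\alpha_j^2+|h_i-h_j|$. The other logarithms contribute non-negative amounts. Therefore
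\begin{equation}
n|h|^2+\sum_{i<j}\min\left\{1,\frac{(h_i-h_j)^2}{\alpha_j^4}\right\}\leq CD(x,y).\label{dirichlet}
\end{equation}
It remains to bound $\sum P_i$, where $P_i=nh_i^2/(\alpha_i+\sqrt{|h_i|})$, by a multiple of the left side of (\ref{dirichlet}). Let $\Lambda\geq1$ and
\[
M_i=\left\lceil\Lambda\max\left\{i,n|h_i|^{3/2}\right\}\right\rceil,\qquad\text{so that}\qquad\alpha_{M_i}\asymp\Lambda^{1/3}\left(\alpha_i+\sqrt{|h_i|}\right).
\]
There are three kinds of index $i$.

If $2M_i>n$, then $P_i\leq C\Lambda^{1/3}nh_i^2$.

If $2M_i\leq n$ and at least half of the $j\in(M_i,2M_i]$ satisfy $|h_j|\leq|h_i|/2$, then these pairs $(i,j)$ contribute to (\ref{dirichlet}) at least
\[
cM_ih_i^2/\alpha_{M_i}^4=cnh_i^2/\alpha_{M_i}\geq c\Lambda^{-1/3}P_i.
\]

Otherwise at least half of these $j$ satisfy $|h_j|>|h_i|/2$, and so $P_j\geq c\Lambda^{-1/3}P_i$. For such $i$,
\[
P_i\leq C\Lambda^{1/3}\sum_{M_i<j\leq2M_i}\frac{P_j}j.
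\]
A given $j$ occurs for at most $j/\Lambda$ values of $i$. So the indices of the third kind contribute at most $C\Lambda^{-2/3}\sum P_j$ to $\sum P_i$. For a large constant $\Lambda$ this is at most half of the sum, and the lemma follows.
\end{proof}

The next lemma lets us centre at $\xi$.

\begin{lemma}\label{hardy}
For all $0<\tau\leq1$ and $z\in\R^n$,
\[
Q_\tau(\M z)\leq CQ_\tau(z)\qquad\text{and}\qquad\E\,Q_\tau\big(\M(s(X)-\xi)\big)\leq C\ln(e/\tau).
\]
Moreover,
\begin{equation}
c\alpha_i^2-Cn^{-2/3}\leq\xi_1-\xi_i\leq C\alpha_i^2,\qquad\xi_1\asymp\frac1n\sum_i\xi_i\asymp\sqrt{N/n}.\label{means}
\end{equation}
\end{lemma}

\begin{proof}
Write $q_i=q_{i,\tau}$, extend $z$ by zeros, and put $Y_m=\max_{l\leq m}|\sum_{j\leq l}z_j|$. If the maximum defining $(\M z)_i$ is attained at $l$, then $(\M z)_i\leq2Y_m/m$ for $l<m\leq2l$. Averaging over these $m$ and using (\ref{scale}),
\[
q_i((\M z)_i)\leq Ci^{-1/3}\sum_{m=i}^{2n}m^{-2/3}q_m(Y_m/m).
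\]
Summing over $i$,
\begin{equation}
Q_\tau(\M z)\leq C\sum_{m=1}^{2n}q_m(Y_m/m).\label{maximal}
\end{equation}
Let $a=\frac1{2m}\sum_{j\leq m}|z_j|$. Those $|z_j|$, $j\leq m$, that are at least $a$ have sum at least $ma$. By (\ref{scale}), $q_m(x)^{2/3}/x$ is non-decreasing for $x>0$. Hence
\[
q_m(Y_m/m)\leq4q_m(a)\leq4\Big(\frac1m\sum_{j\leq m}q_j(z_j)^{2/3}\Big)^{3/2}.
\]
Hardy's inequality in $\ell_{3/2}$ now gives the first assertion.

Next let $z=s(X)-\xi$, $m\leq n$ and $I\subseteq\{1,\ldots,m\}$. If $Q_0(h)\leq1$, then $|h_i|\leq2\alpha_i^2$ for all $i$, and so $n\sum h_i^2/\alpha_i\leq3$. By Cauchy--Schwarz and (\ref{scale}), if $u\geq1$ and $Q_0(h)\leq u$, then
\[
\sum_{i\in I}|h_i|\leq Cu^{2/3}\alpha_m^2(\#I/m)^{1/2}.
\]
Apply Lemma \ref{conc} to the two sets on which $\sum_Is_i$ lies above and below its median, and integrate the tails. This gives
\begin{equation}
\Big\Vert\sum_{i\in I}z_i\Big\Vert_{L_4}\leq C\alpha_m^2(\#I/m)^{1/2}.\label{four}
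\end{equation}
An initial segment of $\{1,\ldots,m\}$ is a disjoint union of dyadic intervals of different lengths, so
\[
\Vert Y_m\Vert_{L_4}\leq C\alpha_m^2\sum_{1\leq2^l\leq m}(m/2^l)^{1/4}(2^l/m)^{1/2}\leq C\alpha_m^2.
\]
For $m>n$ we have $Y_m=Y_n$. Thus the right side of (\ref{maximal}) has expectation at most
\begin{equation}
C\sum_{m=1}^{2n}\frac{\alpha_m}{m(\tau+\alpha_m)}\leq C\ln(e/\tau).\label{logsum}
\end{equation}
Finally, (\ref{four}) gives $\Vert s_i(X)-\xi_i\Vert_{L_4}\leq C\alpha_i^2/\sqrt i$. Together with Lemma \ref{edge} this proves (\ref{means}).
\end{proof}

We turn to the converse direction. The following lemma moves the singular values by roughly $h$, in stages.

\begin{lemma}\label{move}
Let $b\geq1$ and $h\in\W$ with $\En(h)\leq b$. There are a set $\G'\subseteq\G$ with $\nu(\G')\geq0.8$ and maps $T,T_0,T_1,\ldots:\Omega\to\Omega$, with $T_l=T$ for large $l$, such that for all $l\geq0$:
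\begin{enumerate}
\item[(i)] the image of $\nu|_{\G'}$ under $T_l$ is at most $e^{Cbl}\nu$;
\item[(ii)] $n|Ts-T_ls|^2\leq Cb(l+1)2^{-l}$ for $s\in\G'$;
\item[(iii)] $\langle w,Ts-s\rangle\geq c_0\langle w,h\rangle$ for $s\in\G'$ and $w\in\W$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: change of variables.} Call $u:[0,\infty)\to\R$ admissible if it is Lipschitz and piecewise smooth, with $u(0)=0$ and $u'\geq-1/2$. Write $u_i=u(s_i)$ and $u(s)=(u_i)_1^n$. The map $s\mapsto s+u(s)$ is a bijection of $\Omega$. The image of $\nu$ has density $e^{L_u(s)}$ with respect to $\nu$ at the point $s+u(s)$, where
\[
L_u(s)=\Ham(s+u(s))-\Ham(s)-\sum_i\ln(1+u'(s_i)),\qquad\int e^{-L_u}\,d\nu=1.
\]
Write $L_u=V_u+R_u$, where $V_u=\langle\nabla\Ham(s),u(s)\rangle-\sum u'(s_i)$ is linear in $u$. For $x\geq-1/2$ we have $x-\ln(1+x)\leq\psi(x):=\min\{|x|,x^2\}$. Hence
\begin{equation}
R_u\leq n|u(s)|^2+2\sum_{i\leq j}\psi\left(\frac{u_i-u_j}{s_i-s_j}\right)+2\sum_{i<j}\left(\frac{u_i+u_j}{s_i+s_j}\right)^2+2N\sum_i\frac{u_i^2}{s_i^2}.\label{remainder}
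\end{equation}
Here and below, a difference quotient with $i=j$ means the derivative, which exists for $\nu$-almost every $s$.

\emph{Step 2: ramps.} In the rest of this proof $m$ runs over the powers of two in $[1,n]$. For non-negative numbers $a=(a_m)$ define
\[
\rho_m(x)=\min\left\{1,\left(2-\frac{\sigma-x}{C_0\alpha_m^2}\right)_+\right\},\qquad v^a=\sum_ma_m\rho_m,\qquad u^a(x)=\frac x\sigma v^a(x),
\]
and put $K(a)=\sum_mm\,q_{m,0}(a_m)$. We claim that
\begin{equation}
R_{\lambda u^a}\leq CK(a)\quad\text{on }\G\label{Rbound}
\end{equation}
whenever $|\lambda|\leq1$ and $\lambda u^a$ is admissible.

Let $s\in\G$ and $\Lambda=(2C_0/c_0)^{3/2}$. Then $\rho_m(s_i)=1$ for $i\leq m$, and $\rho_m$ vanishes near $s_i$ for $i>\Lambda m$. So
\begin{equation}
|u^a(s)|^2\leq|v^a(s)|^2\leq\Lambda\sum_{m,m'}a_ma_{m'}\min\{m,m'\}\leq C\sum_mma_m^2.\label{ltwo}
\end{equation}
Let $i\leq j$, and let $D_{ij}$ be the difference quotient of $v^a$ at $s_i,s_j$. The difference quotient of $u^a$ lies between $0$ and $D_{ij}+v^a(s_i)/\sigma$. The other two quotients in (\ref{remainder}) are at most $v^a(s_i)/\sigma$. Since $N\asymp n\sigma^2$,
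\[
R_{\lambda u^a}\leq Cn|v^a(s)|^2+C\sum_{i\leq j}\psi(D_{ij}).
\]
The first term is at most $CK(a)$ by (\ref{ltwo}).

The difference quotient of $\rho_m$ vanishes if $i>\Lambda m$. Otherwise it is at most $C/\alpha_{\max\{j,m\}}^2$: use the Lipschitz constant of $\rho_m$ if $j\leq\Lambda^2m$, and use $s_i-s_j\geq c_0\alpha_j^2/2$ if $j>\Lambda^2m$. With $x_{mj}=a_m/\alpha_{\max\{j,m\}}^2$ we obtain
\[
D_{ij}\leq C\sum_{m\geq i/\Lambda}x_{mj}\leq C\max_{m\geq i/\Lambda}\left(\frac{\Lambda m}i\right)^{1/4}x_{mj}.
\]
As $\psi(tx)\leq t^2\psi(x)$ for $t\geq1$, it follows that
\[
\sum_{i\leq j}\psi(D_{ij})\leq C\sum_m\sum_{i\leq\Lambda m}\left(\frac mi\right)^{1/2}\sum_j\psi(x_{mj})\leq C\sum_mm\sum_j\psi(x_{mj}).
\]
If $a_m\leq\alpha_m^2$, the inner sum is at most $\sum_jx_{mj}^2\leq4na_m^2/\alpha_m$. If $a_m>\alpha_m^2$, it is at most $\int_0^\infty\psi(a_m(n/t)^{2/3})\,dt=6na_m^{3/2}$. In both cases it is at most $Cq_{m,0}(a_m)$, which proves (\ref{Rbound}).

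\emph{Step 3: the linear term.} Call $a$ small if $a_m\leq\alpha_m^2$ for all $m$. The supports of the $\rho_m'$ have bounded overlap and lie to the left of $\sigma$. So for small $a$ we have $0\leq(u^a)'\leq C$, and $-cu^a$ is admissible. Markov's inequality gives $\nu\{L_{-cu^a}<-t\}\leq e^{-t}$. Together with (\ref{Rbound}),
\begin{equation}
\nu\left\{s\in\G:V_{u^a}(s)>C(K(a)+t)\right\}\leq e^{-t}\qquad(a\text{ small},\ t>0).\label{Vbound}
\end{equation}
Apply this with $t=4m$ to the sequence whose only non-zero entry is $a_m=\alpha_m^2$, for which $K(a)\leq2m^2$. Outside a subset of $\G$ of measure $0.02$, the linear term of this sequence is at most $Cm^2$ for every $m$. By linearity, an entry $a_m>\alpha_m^2$ of an arbitrary sequence then contributes to $V_{u^a}$ at most
\begin{equation}
Cm^2a_m/\alpha_m^2=Cnm\alpha_ma_m\leq Cm\,q_{m,0}(a_m).\label{Vlarge}
\end{equation}

\emph{Step 4: the maps.} Put $a_m=h_m$ and $t_m=\min\{1,\alpha_m+\sqrt{h_m}\}$. Let $a^{(l)}$ be obtained from $a$ by setting to zero the entries with $t_m\leq2^{-l}$. Define
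\[
Ts=s+u^a(s),\qquad T_ls=s+u^{a^{(l)}}(s).
\]
Then $T_0$ is the identity, and $T_l=T$ for large $l$. Since $h$ is non-increasing, for $\tau=2^{-l}$ we have
\[
\sum_mm\,q_{m,\tau}(h_m)\leq2Q_\tau(h)\leq2b(l+1).
\]
Separating the terms with $t_m>\tau$ from those with $t_m\leq\tau$ gives
\[
K(a^{(l)})\leq4b(l+1),\qquad n\sum_{t_m\leq2^{-l}}mh_m^2\leq4b(l+1)2^{-l}.
\]
The second bound and (\ref{ltwo}) give (ii).

For each $l\geq1$, apply (\ref{Vbound}) with $t=4l$ to the part of $a^{(l)}$ made of the entries $h_m\leq\alpha_m^2$, and apply (\ref{Vlarge}) to its other entries. After all exceptional sets are removed from $\G$, a set $\G'$ of measure at least $0.8$ remains. On it, by (\ref{Rbound}), $L_{u^{a^{(l)}}}\leq Cbl$ for all $l\geq1$. This gives (i).

Finally, Chebyshev's sum inequality and $\sum s_i\geq c_0n\sigma$ give
\[
\langle w,u^a(s)\rangle\geq c_0\sum_iw_iv^a(s_i)\geq c_0\sum_mmw_mh_m\geq c_0\langle w,h\rangle,
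\]
which is (iii).
\end{proof}

The last lemma has nothing to do with matrices. It combines the energy method for hitting probabilities with the device of trading a shift for a R\'enyi divergence, as in \cite{FMTT}. Second moments of averages over a random subspace are also used in \cite{KR}.

\begin{lemma}\label{second}
Let $\gamma$ be the standard Gaussian measure on $\R^D$. Let $Y$ be a random vector with values in a closed set $A$ and with bounded density with respect to $\gamma$. Let $b\geq1$, and suppose that for each $l\geq0$ there is a random vector $Y_l$ with
\[
\mathrm{law}(Y_l)\leq2e^{bl}\gamma,\qquad|Y-Y_l|^2\leq b(l+1)2^{-l}\quad\text{almost surely}.
\]
If $G$ is a $D\times k$ standard Gaussian matrix and $k\geq34b$, then
\[
\Prob\left\{G\theta\in A\text{ for some }\theta\in S^{k-1}\right\}\geq c\exp\left(-49b^2/k\right).
\]
\end{lemma}

\begin{proof}
Let $\phi$ be the density of $Y$, chosen to vanish outside $A$. Let $Z$ be the average of $\phi(G\theta)$ over the sphere. Then $\E Z=1$, so $\Prob\{Z>0\}\geq1/\E Z^2$. Also $\E Z^2$ is the average of $\Gamma(\langle\theta,\theta'\rangle)$ over two independent points of the sphere, where $\Gamma(t)=\E\phi(g)\phi(g')$ for $t$-correlated standard Gaussian vectors $g,g'$. The Hermite expansion shows that $\Gamma$ is a power series with non-negative coefficients, so $\Gamma(t)\leq\Gamma(|t|)$.

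Let $0\leq t<1$ and let $g\sim\gamma$ be independent of $Y$ and $Y_l$. Denote by $f$, $f_l$ and $f_\gamma$ the Lebesgue densities of $\sqrt tY+\sqrt{1-t}\,g$, of $\sqrt tY_l+\sqrt{1-t}\,g$ and of $g$. Then $f_l\leq2e^{bl}f_\gamma$. The function $(x,y)\mapsto x^2/y$ is jointly convex, so
\[
\Gamma(t)=\int\frac{f^2}{f_\gamma}\leq2e^{bl}\int\frac{f^2}{f_l}\leq2e^{bl}\,\E\exp\left(\frac{t|Y-Y_l|^2}{1-t}\right).
\]
Choose $l$ with $2^{-l-1}<1-t\leq2^{-l}$. Both $t$ and $l\ln2$ are at most $-\ln(1-t)$, and therefore
\[
\Gamma(t)\leq2e^{bl+2bt(l+1)}\leq2(1-t)^{-7b}\leq2e^{7bt}(1-t^2)^{-7b}.
\]
The density of $\langle\theta,\theta'\rangle$ is at most $C\sqrt k(1-t^2)^{(k-3)/2}$, and $(k-3)/2-7b\geq k/4$. Hence
\[
\E Z^2\leq C\sqrt k\int_0^1e^{7bt-kt^2/4}\,dt\leq Ce^{49b^2/k}.
\]
\end{proof}

\section{The main result and its proof}

For a unitarily invariant norm and $u>0$, put
\[
\varphi(u)=\max\left\{\frac{\Vert\xi+h\Vert}{\Vert\xi\Vert}-1:h\in\W,\ \En(h)\leq u\right\}.
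\]
Thus $\varphi(u)\geq\varepsilon$ exactly when $u\geq\kappa(\varepsilon)$. By (\ref{scale}) and the convexity of the norm,
\begin{equation}
\varphi(\lambda^2u)\geq\lambda\varphi(u),\qquad\kappa(\lambda\varepsilon)\leq\lambda^2\kappa(\varepsilon)\qquad(\lambda\geq1).\label{growth}
\end{equation}

\begin{theorem}\label{main}
There are universal constants $C,C_1,c>0$ such that the following holds for all $1\leq n\leq N$ and every unitarily invariant norm on the real or complex $N\times n$ matrices.

\medskip

\textbf{Part I:} Let $k\geq1$. With probability at least $1-e^{-4k}$, every unit vector $\theta$ satisfies
\[
\En\big(\M(s(X_\theta)-\xi)\big)\leq C_1k\qquad\text{and}\qquad\left|\frac{\Vert X_\theta\Vert}{\Vert\xi\Vert}-1\right|\leq\varphi(C_1k).
\]
One event serves for all norms.

\medskip

\textbf{Part II:} Let $k\geq C$. With probability at least $1-e^{-ck}$,
\[
\max_{|\theta|=1}\frac{\Vert X_\theta\Vert}{\Vert\xi\Vert}-1\geq\varphi(ck).
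\]

\textbf{Part III:} Let $0<\varepsilon\leq1$. If $k\leq c\kappa(\varepsilon)$, then (\ref{event}) holds with probability at least $1-\exp(-4\lfloor c\kappa(\varepsilon)\rfloor)$. If $k\geq C(1+\kappa(\varepsilon))$, then (\ref{event}) holds with probability at most $2e^{-ck}$. In particular,
\[
d(\varepsilon)\asymp1+\kappa(\varepsilon).
\]
\end{theorem}

\begin{proof}
\textbf{Part I:} Fix $0<\tau\leq1$ and put $u=k\ln(e/\tau)$. Let $|\cdot|_\tau$ be the norm on $\R^n$ with unit ball $\{Q_\tau\leq u\}$, and define
\[
f(A)=|\M(s(A)-\xi)|_\tau.
\]
The map $\M$ is sublinear and $|\cdot|_\tau$ is monotone in the absolute values of the coordinates. So Lemma \ref{hardy} and Markov's inequality give
\[
|f(A)-f(B)|\leq C|s(A)-s(B)|_\tau,\qquad\Prob\{f(X)\leq C\}\geq1/2.
\]
Since $Q_\tau\leq Q_0$, Lemma \ref{conc} now shows that $\Prob\{f(X)>C\}\leq4e^{-10u}$, with a larger $C$.

Also $Q_\tau(z)\leq2n|z|^2/\tau$, so by (F1) the Lipschitz constant of $f$ is at most $C\sqrt{n/(\tau u)}$. Take a $\tau$-net of the unit sphere with at most $(3/\tau)^{2k}\leq e^{3u}$ points. Apply the last tail bound at each point of the net, and (F3) on the cap around it. This gives
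\[
\Prob\Big\{\sup_{|\theta|=1}f(X_\theta)>C\Big\}\leq6e^{-7u}.
\]
Now take $\tau=e^{-l}$, $l=0,1,\ldots$. The probabilities add up to at most $e^{-4k}$. Outside these events,
\[
Q_\tau\big(\M(s(X_\theta)-\xi)\big)\leq Ck\ln(e/\tau)
\]
for all $\theta$ and all these $\tau$. As $Q_\tau$ decreases in $\tau$, the bound extends to all $\tau\in(0,1]$ with a larger constant. This is the first assertion.

Write $s=s(X_\theta)$ and $h=\M(s-\xi)$. Using (\ref{abel}) with a norming vector of $s$ gives $\Vert s\Vert\leq\Vert\xi+h\Vert$. Using it with a norming vector $w$ of $\xi$ gives
\[
\Vert s\Vert\geq\langle w,\xi-h\rangle\geq2\Vert\xi\Vert-\Vert\xi+h\Vert.
\]
These two inequalities give the second assertion.

\medskip

\noindent\textbf{Part II:} Fix a non-zero $w\in\W$, and put
\[
F=\max_{|\theta|=1}\langle w,s(X_\theta)-\xi\rangle,\qquad\Delta(u)=\max\{\langle w,h\rangle:h\in\W,\ \En(h)\leq u\}.
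\]
By (\ref{scale}),
\begin{equation}
\lambda^{1/2}\Delta(u)\leq\Delta(\lambda u)\leq\lambda^{2/3}\Delta(u)\qquad(\lambda\geq1).\label{Delta}
\end{equation}
The quantity $F+\langle w,\xi\rangle$ is a norm of $(X_1,\ldots,X_k)$. By (F4), $F$ is distributed as $f(\zeta)$ for an increasing convex function $f$. By Part I and (\ref{abel}), $\Prob\{F>\Delta(C_1k)\}\leq e^{-4k}\leq\Prob\{\zeta>\sqrt k\}$. Thus
\begin{equation}
f(\sqrt k)\leq C\Delta(k).\label{right}
\end{equation}

Let $\delta>0$ be a small universal constant, to be fixed below, and let $k\geq\delta^{-2}$. Until it is fixed, the other constants do not depend on $\delta$. Choose $h$ attaining $\Delta(\delta k)$, and apply Lemma \ref{move} with $b=\delta k$. By Part I with $k=1$, the set
\[
\G''=\{s\in\G':\langle w,s-\xi\rangle\geq-\Delta(C_1)\}
\]
has measure at least $1/2$. For $s\in\G''$, Lemma \ref{move}(iii) and (\ref{Delta}) give
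\[
\langle w,Ts-\xi\rangle\geq c_0\Delta(\delta k)-\Delta(C_1)\geq\left(c_0\delta^{2/3}-C\delta\right)\Delta(k)=:y.
\]
Let $s$ have the law $\nu$ conditioned on $\G''$, let $U,V$ be as in (F2), and set
\[
Y=\sqrt{\beta n}\,U\,\mathrm{diag}(Ts)V^*,\qquad Y_l=\sqrt{\beta n}\,U\,\mathrm{diag}(T_ls)V^*.
\]
We identify the space of matrices with $\R^{\beta nN}$, in which $\sqrt{\beta n}X$ is a standard Gaussian vector. By Lemma \ref{move}(i) and (ii), the hypotheses of Lemma \ref{second} hold with $C\delta k$ in place of $b$ and with
\[
A=\left\{\sqrt{\beta n}\,B:\langle w,s(B)-\xi\rangle\geq y\right\}.
\]
The density of $Y$ is bounded because $Y=Y_l$ for large $l$. Since $\delta^2k\geq1$, we conclude that
\[
\Prob\{F\geq y\}\geq ce^{-C\delta^2k}\geq\Prob\{\zeta>t\},\qquad t=C_2\delta\sqrt k,
\]
for a universal $C_2$. Hence $f(t)\geq y$.

For small $\delta$ we have $t<\sqrt k$, and $t=\lambda\sqrt k+(1-\lambda)(-t)$ with $0<\lambda\leq2C_2\delta$. Convexity and (\ref{right}) give
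\[
(1-\lambda)f(-t)\geq f(t)-\lambda f(\sqrt k)\geq\left(c_0\delta^{2/3}-C\delta\right)\Delta(k).
\]
Fix $\delta$ so small that the last bracket is positive. By (\ref{Delta}), $f(-t)\geq\Delta(ck)$, and so
\[
\Prob\{F\geq\Delta(ck)\}\geq\Prob\{\zeta\geq-t\}\geq1-e^{-ck}.
\]
The constants do not depend on $w$. Now let $h$ attain $\varphi(ck)$, and take for $w$ a norming vector of $\xi+h$. On the last event,
\[
\max_{|\theta|=1}\Vert X_\theta\Vert\geq\langle w,\xi\rangle+F\geq\langle w,\xi+h\rangle=(1+\varphi(ck))\Vert\xi\Vert.
\]

\medskip

\noindent\textbf{Part III:} The probability of (\ref{event}) is non-increasing in $k$, so for the first assertion we may take $k=\lfloor c\kappa(\varepsilon)\rfloor$. If $c$ is small, then $\varphi(9C_1k)<\varepsilon$, and $\varphi(C_1k)<\varepsilon/3$ by (\ref{growth}). Part I gives (\ref{event}), because $1+\varepsilon/3\leq(1+\varepsilon)(1-\varepsilon/3)$.

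For the second assertion let $u=\max\{C_1,\kappa(\varepsilon)\}$, so that $\varphi(u)\geq\varepsilon$. By Part I with $k=1$, each $X_j$ satisfies $\Vert X_j\Vert\leq(1+\varphi(u))\Vert\xi\Vert$ with probability at least $1-e^{-4}$. By independence, at least one of them does so with probability at least $1-e^{-4k}$. If $k\geq Cu$, then Part II and (\ref{growth}) give $\max_\theta\Vert X_\theta\Vert\geq(1+4\varphi(u))\Vert\xi\Vert$ with probability at least $1-e^{-ck}$. When both events occur, the ratio of the maximum to the minimum is at least
\[
\frac{1+4\varphi(u)}{1+\varphi(u)}\geq\frac{1+4\varepsilon}{1+\varepsilon}>1+\varepsilon.
\]
Since $d(\varepsilon)\geq1$ always, the formula for $d(\varepsilon)$ follows.
\end{proof}

\section{Explicit bounds and extreme cases}

We now evaluate (\ref{kappa}) for the classical norms. Put
\[
\Psi(x)=x^2+\frac{x^{3/2}}{\ln(e+1/x)}.
\]
This function is increasing and $\Psi(2x)\leq C\Psi(x)$. In particular, if $\Psi(y)/\Psi(x)$ is small then so is $y/x$. For $0<t\leq1$, the infimum of $(\tau+t)\ln(e/\tau)$ over $0<\tau\leq1$ has order $t\ln(e/t)$. So (\ref{scale}) gives
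\begin{equation}
\En\left(x1_{\{1,\ldots,m\}}\right)\asymp\frac{nmx^2}{t\ln(e/t)},\qquad t=\min\{1,\alpha_m+\sqrt x\}.\label{flat}
\end{equation}
Hence $\En(xe_1)\leq Cn\Psi(x)$ and $1+\En(xe_1)\asymp1+n\Psi(x)$.

Suppose next that $h_i\geq c_1\alpha_i^2$ for all $i$ in a set $I$, and let $y^2=\sum_Ih_i^2$. Taking $\tau=\min\{1,\sqrt y\}$ in (\ref{energy}) gives
\begin{equation}
n\Psi(y)\leq C\En(h),\label{outliers}
\end{equation}
with $C$ depending only on $c_1$.

\begin{corollary}\label{extremes}
For every unitarily invariant norm on the $N\times n$ matrices, $n\leq N$, and all $0<\varepsilon\leq1$,
\[
c\left(1+n\Psi\big(\varepsilon\sqrt{N/n}\big)\right)\leq d(\varepsilon)\leq C\left(1+\varepsilon^2nN\right).
\]
Up to universal constants, the operator norm attains the lower bound, and the Schatten norms with $1\leq p\leq2$ attain the upper bound.
\end{corollary}

\begin{proof}
For the upper bound take $h_i=\varepsilon\xi_1$ for all $i$, and use (\ref{flat}) and (\ref{means}).

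Let $\bar\xi=n^{-1}\sum\xi_i$, let $h$ satisfy the constraint in (\ref{kappa}), and let $w$ be a norming vector of $\xi+h$. By Chebyshev's sum inequality,
\[
\varepsilon\Vert\xi\Vert\leq\langle w,h\rangle\leq h_1\sum_iw_i\leq h_1\langle w,\xi\rangle/\bar\xi\leq h_1\Vert\xi\Vert/\bar\xi.
\]
So $\kappa(\varepsilon)\geq\En(\varepsilon\bar\xi e_1)$, which gives the lower bound. For the operator norm, $\kappa(\varepsilon)=\En(\varepsilon\xi_1e_1)$. For $p\leq2$, the triangle inequality and H\"older's inequality give $\varepsilon n^{1/p}\bar\xi\leq n^{1/p-1/2}|h|$, and so $\En(h)\geq n|h|^2\geq c\varepsilon^2nN$.
\end{proof}

\begin{corollary}\label{schatten}
Let $N=n$ and $0<\varepsilon\leq1$. For the Schatten $p$-norm, with universal constants,
\[
d(\varepsilon)\asymp1+\left\{
\begin{array}{lll}
\varepsilon^2n^2&:&1\leq p\leq2\\[2mm]
\displaystyle\min\left\{\frac{\varepsilon^2n^2}{p\ln p},\ n\Psi(a)\right\}&:&2\leq p\leq n^{2/3}\\[4mm]
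\displaystyle\frac{n\varepsilon^{3/2}}{\ln(e/\varepsilon)}&:&\max\{2,n^{2/3}\}\leq p\leq\infty
\end{array}\right.
\]
where
\[
a=\left[1+np^{-3/2}\left((1+\varepsilon)^p-1\right)\right]^{1/p}-1.
\]
\end{corollary}

\begin{proof}
The first case is in Corollary \ref{extremes}. Let $2\leq p\leq n^{2/3}$. By (\ref{means}), $\xi_1\asymp1$, and there is a universal $c_1>0$ such that
\begin{equation}
\left(\frac{\xi_i+x}{\xi_1}\right)^{p-1}\leq Ce^{-cp\alpha_i^2}\qquad\text{for }0\leq x\leq1/p+c_1\alpha_i^2.\label{decay}
\end{equation}
Also $\xi_i\geq(1-\frac1{2p})\xi_1$ for $i\leq m:=\lceil cnp^{-3/2}\rceil$. Hence $R:=\sum(\xi_i/\xi_1)^p\asymp np^{-3/2}\asymp m$. The constraint in (\ref{kappa}) reads
\begin{equation}
\xi_1^{-p}\sum_i\left[(\xi_i+h_i)^p-\xi_i^p\right]\geq\Theta:=R\left((1+\varepsilon)^p-1\right).\label{constraint}
\end{equation}
Let $f(x)=(1+x/\xi_1)^p-1$ and $a_*=f^{-1}(\Theta)$. As $f^{-1}$ is concave, increasing and zero at the origin, $a_*\asymp a$.

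The vector $a_*e_1$ satisfies the constraint. So does $C\varepsilon1_{\{1,\ldots,m\}}$, as one sees by testing with the norming vector of $\xi$. By (\ref{flat}), these two vectors give the upper bound on $\kappa(\varepsilon)$.

Conversely, let $h\in\W$, and suppose that $\En(h)$ is at most a small constant times the stated minimum. Consider first the indices with $h_i\leq1/p+c_1\alpha_i^2$. Use (\ref{decay}) and Cauchy--Schwarz, with $\tau=p^{-1/2}$. These indices contribute to (\ref{constraint}) at most
\[
Cp\Big(\sum_ie^{-cp\alpha_i^2}(\tau+\alpha_i)\Big)^{1/2}\left(\frac{Q_\tau(h)}n\right)^{1/2}\leq C\sqrt{\En(h)\ln p}.
\]
This is less than $\Theta/2$, because $\Theta\geq Rp\varepsilon\geq c\varepsilon n/\sqrt p$.

Let $I$ be the set of remaining indices, and let $y^2=\sum_Ih_i^2$. For $x\geq1/p$,
\[
\frac{f(x)}{x^2}\asymp\left(\frac{(1+x/\xi_1)^{p/2}-1}x\right)^2,
\]
and the right side is non-decreasing. So $I$ contributes at most $\sum_If(h_i)\leq Cf(y)$. By (\ref{outliers}), $y/a_*$ is small, and by convexity $Cf(y)\leq C(y/a_*)\Theta<\Theta/2$. Thus (\ref{constraint}) fails, which proves the second case.

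For $p\geq n^{2/3}$, (\ref{means}) gives $R\leq C$, so $C\varepsilon e_1$ satisfies the constraint. This is also clear for $p=\infty$. Since $\Psi(\varepsilon)\asymp\varepsilon^{3/2}/\ln(e/\varepsilon)$, Corollary \ref{extremes} completes the proof.
\end{proof}

The next corollary treats the matrix versions of the norms in \cite{Fr,FrL}. Here we allow the constants to depend on $r$ and $p$.

\begin{corollary}\label{lorentz}
Let $N=n\geq2$, $0\leq r<1$, $1\leq p<\infty$, $0<\varepsilon\leq1$ and $\Vert A\Vert=(\sum i^{-r}s_i(A)^p)^{1/p}$. Put $\eta=\varepsilon n^{1-r}$ and $a=\min\{\eta,\eta^{1/p}\}$. Up to constants depending on $r$ and $p$,
\[
d(\varepsilon)\asymp1+\left\{
\begin{array}{lll}
\varepsilon^2n^2&:&p<2-2r\\[1mm]
\min\left\{\varepsilon^2n^2,\ \varepsilon^{2/p}n^2[\ln(e+\eta)]^{1-2/p}\right\}&:&p=2-2r\\[1mm]
\min\left\{\varepsilon^2n^2,\ n\Psi(a)\right\}&:&p>2-2r,\ r\neq2/3\\[1mm]
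\min\left\{\varepsilon^2n^2(\ln n)^{-2},\ n\Psi(a)\right\}&:&r=2/3.
\end{array}\right.
\]
\end{corollary}

\begin{proof}
By (\ref{means}), $\xi_i\leq C$ for all $i$, and $\xi_i\geq c$ for $i\leq\lceil cn\rceil$. So $\Vert\xi\Vert^p\asymp n^{1-r}$, and for $h\in\W$,
\[
\Vert\xi+h\Vert^p-\Vert\xi\Vert^p\asymp S(h):=\sum_ii^{-r}(h_i+h_i^p).
\]
By (\ref{scale}), $\kappa(\varepsilon)\asymp\min\{\En(h):h\in\W,\ S(h)\geq\eta\}$.

\emph{Upper bounds.} The term $\varepsilon^2n^2$ comes from Corollary \ref{extremes}, and $n\Psi(a)$ from $h=ae_1$. For $r=2/3$ take $h_i=\eta i^{-1/3}/\ln n$ and use (\ref{logsum}). For $p=2-2r$ the second term matters only when $\eta\geq1$. In that case take
\[
h_i=C\left(\frac\eta{\ln(e+\eta)}\right)^{1/p}i^{-1/2}\quad\text{for }i\leq\lceil\eta^{1/p}\rceil,
\]
and $h_i=0$ otherwise. The non-zero entries are at least $c$, so $\En(h)\leq Cn|h|^2$, which has the stated order.

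\emph{Lower bounds.} If $p<2-2r$, H\"older's inequality gives $\Vert h\Vert\leq C\Vert\xi\Vert|h|/\sqrt n$, so $\kappa(\varepsilon)\geq c\varepsilon^2n^2$. In the other cases let $u$ be a small constant times the stated minimum. We may assume that $u\geq1$. Let $h\in\W$ with $\En(h)\leq u$. We show that each of the following parts of $S(h)$ is a small multiple of $\eta$. By (\ref{flat}),
\begin{equation}
h_i^2\leq\frac{Cu}{ni}\,t_i\ln(e/t_i),\qquad t_i=\min\{1,\alpha_i+\sqrt{h_i}\}.\label{pointwise}
\end{equation}

Consider the indices with $h_i\leq\alpha_i^2$. By (\ref{pointwise}), they contribute at most $C\sqrt un^{-r}$ if $r<2/3$. If $r>2/3$ they contribute at most $Cx$, where $x=\sqrt{u\ln n}\,n^{-2/3}$. Treating $u\leq n^{1/3}$ and $u>n^{1/3}$ separately shows that $n\Psi(x)\leq Cu$, so $x/a$ is small. If $r=2/3$, Cauchy--Schwarz with $\tau=n^{-1/3}$ gives the bound $C\sqrt un^{-2/3}\ln n$.

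Let $y$ be the Euclidean norm of the remaining coordinates, so that $n\Psi(y)\leq Cu$ by (\ref{outliers}). If $r>1/2$, they contribute at most $C(y+y^p)$ by H\"older's inequality. Now let $r\leq1/2$. If $\alpha_i^2<h_i\leq1$, then (\ref{pointwise}) gives $h_i\leq C(u/(ni))^{3/5}$. These indices contribute at most
\[
Cn^{1/2-r}\sum_ii^{-1/2}\min\left\{1,\left(\frac u{ni}\right)^{3/5}\right\}\leq C\sqrt un^{-r}.
\]
Finally, at most $u/n$ indices have $h_i>1$. By H\"older's inequality they contribute at most $Cy^p$ if $p>2-2r$, and at most $C(u/n)^{p/2}[\ln(e+u/n)]^r$ if $p=2-2r$.
\end{proof}

\begin{remark}\label{haar}
Let $0<\varepsilon\leq1/3$. Let $d'(\varepsilon)$ be the largest $k\leq nN$ such that, with probability at least $1/2$, the ratio $\Vert A\Vert/|A|$ varies by a factor of at most $1+\varepsilon$ on a Haar distributed $k$-dimensional subspace. Then, for every unitarily invariant norm,
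\[
\min\left\{d'(\varepsilon),\ 1+\varepsilon^2nN\right\}\asymp1+\kappa(\varepsilon).
\]
So $d'(\varepsilon)\asymp d(\varepsilon)$ whenever $d(\varepsilon)\leq c\varepsilon^2nN$. Some restriction is needed, since $d'(\varepsilon)=nN$ for the Hilbert--Schmidt norm.
\end{remark}

\begin{proof}[Proof of Remark \ref{haar}]
For $k\leq nN$, the range of $\theta\mapsto X_\theta$ is Haar distributed. By the proof of Corollary \ref{extremes}, $\kappa(\varepsilon)\leq C\varepsilon^2nN$ for every norm, and this order is attained by $|\cdot|$. Apply Part III of Theorem \ref{main} to both norms, using (\ref{growth}). If $k\leq c\kappa(\varepsilon)$, then with probability greater than $1/2$ both distortions are at most $1+\varepsilon/3$. If $C(1+\kappa(\varepsilon))\leq k\leq c\varepsilon^2nN$, then with probability greater than $1/2$ the distortion exceeds $1+3\varepsilon$ for $\Vert\cdot\Vert$ and is at most $1+\varepsilon$ for $|\cdot|$. The probability defining $d'(\varepsilon)$ is non-increasing in $k$, and the claim follows.
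\end{proof}

\begin{thebibliography}{99}

\bibitem{ASW} G. Aubrun, S. Szarek and E. Werner, Hastings's additivity counterexample via Dvoretzky's theorem. Comm. Math. Phys. 305 (2011).

\bibitem{Bh} R. Bhatia, Matrix Analysis. Springer, 1997.

\bibitem{BEY} P. Bourgade, L. Erd\H{o}s and H.-T. Yau, Edge universality of beta ensembles. Comm. Math. Phys. 332 (2014).

\bibitem{DM} S. Dartois and B. McKenna, Injective norm of real and complex random tensors I: from spin glasses to geometric entanglement. arXiv preprint, 2024.

\bibitem{DE} I. Dumitriu and A. Edelman, Matrix models for beta ensembles. J. Math. Phys. 43 (2002).

\bibitem{Ehr} A. Ehrhard, Sym\'etrisation dans l'espace de Gauss. Math. Scand. 53 (1983).

\bibitem{FMTT} V. Feldman, I. Mironov, K. Talwar and A. Thakurta, Privacy amplification by iteration. Proc. 59th IEEE FOCS, 2018.

\bibitem{FLM} T. Figiel, J. Lindenstrauss and V. D. Milman, The dimension of almost spherical sections of convex bodies. Acta Math. 139 (1977).

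\bibitem{Fr} D. J. Fresen, Convex subsets of non-convex Lorentz balls. arXiv preprint, 2022.

\bibitem{FrL} D. J. Fresen, Random Euclidean embeddings in finite dimensional Lorentz spaces. arXiv:2104.11974.

\bibitem{Gord} Y. Gordon, Some inequalities for Gaussian processes and applications. Israel J. Math. 50 (1985).

\bibitem{Joh} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices. Duke Math. J. 91 (1998).

\bibitem{KM} B. Klartag and S. Moshe, A polynomial bound in Dvoretzky's theorem. arXiv:2610.03204.

\bibitem{KR} B. Klartag and O. Regev, Quantum one-way communication can be exponentially stronger than classical communication. Proc. 43rd ACM STOC, 2011.

\bibitem{LR} M. Ledoux and B. Rider, Small deviations for beta ensembles. Electron. J. Probab. 15 (2010).

\bibitem{LT} A. Lytova and K. Tikhomirov, The variance of the $\ell_p^n$-norm of the Gaussian vector, and Dvoretzky's theorem. arXiv:1705.05052.

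\bibitem{Mau} B. Maurey, Some deviation inequalities. Geom. Funct. Anal. 1 (1991).

\bibitem{Mil} V. D. Milman, A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. Funkcional. Anal. i Prilo\v{z}en. 5 (1971).

\bibitem{MS} V. D. Milman and G. Schechtman, Global versus local asymptotic theories of finite-dimensional normed spaces. Duke Math. J. 90 (1997).

\bibitem{PV} G. Paouris and P. Valettas, A Gaussian small deviation inequality for convex functions. Ann. Probab. 46 (2018).

\bibitem{PVZ} G. Paouris, P. Valettas and J. Zinn, Random version of Dvoretzky's theorem in $\ell_p^n$. Stochastic Process. Appl. 127 (2017).

\bibitem{RRV} J. Ram\'irez, B. Rider and B. Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion. J. Amer. Math. Soc. 24 (2011).

\bibitem{Sch} G. Schechtman, A remark concerning the dependence on $\varepsilon$ in Dvoretzky's theorem. Lecture Notes in Math. 1376, Springer, 1989.

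\bibitem{Sch2} G. Schechtman, The random version of Dvoretzky's theorem in $\ell_\infty^n$. Lecture Notes in Math. 1910, Springer, 2007.

\bibitem{Tik} K. Tikhomirov, The randomized Dvoretzky's theorem in $\ell_\infty^n$ and the $\chi$-distribution. Lecture Notes in Math. 2116, Springer, 2014.

\bibitem{Ver} R. Vershynin, High-Dimensional Probability. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
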